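# Homeomorphisms with Identically Zero Lower Slope: the Critical Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a normed space be ordered by a closed convex cone with nonempty interior, and let $m\ge1$ be the codimension of the largest subspace contained in the cone. For $m\ge2$ and every $\alpha\in(0,1)$, we construct an $\alpha$-Hölder homeomorphism of the space, arbitrarily close to the identity, whose lower slope is zero at every point. At no point does it have an error bound relative to its value at that point. For finite $m$, we show that the lower slope of order $q\ge1$ of an $\alpha$-Hölder homeomorphism can vanish identically if and only if $q<m-(m-1)\alpha$. The obstruction is a Sard-type estimate on metric spaces.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 26B35, 90C29.

*Key words.* Error bounds, lower slope, Pareto stationarity, Hölder homeomorphism, Sard theorem.

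## 1. Introduction

The slope is the basic primal tool for proving error bounds of real-valued functions on metric spaces; see Azé & Corvellec [1], Fabian et al. [6], Ioffe [10] and, for Hölder estimates, Kruger [13].

Bednarczuk and Kruger [3, 4] extended this theory to functions with values in an ordered normed space. The *lower slope* of [4] is the best rate at which all objectives can be decreased simultaneously. Its vanishing is a metric form of Smale's stationarity [17], and its uniform positivity near a point gives sufficient conditions for an error bound [4, Theorems 4.2 and 4.4].

A continuous real function on a convex set has positive slope somewhere unless it is constant. For vector-valued functions one must first exclude maps like $x\mapsto(x,-x)$, all of whose points are Pareto minimal. The natural test class is that of homeomorphisms, for which every point can be strictly improved in all objectives by an arbitrarily small move.

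In the present paper we show that even a homeomorphism can be stationary everywhere, and we find exactly how flat it can be. For the cone $\mathbb R^m_+$, the result is as follows. If $m\ge2$, $0<\alpha<1$ and $1\le q<m-(m-1)\alpha$, then some $\alpha$-Hölder homeomorphism $F$ of $\mathbb R^m$, with Hölder inverse, satisfies
$$\min_{1\le k\le m}|F_k(x)-F_k(u)|\le c|x-u|^q\quad\text{for all }x,u\in\mathbb R^m.$$
No such homeomorphism exists when $q>m-(m-1)\alpha$. Thus the error bound property and the lower slope criteria of [4] can fail at all points of a bi-Hölder homeomorphism.

Sard-type theorems for vector inequalities are known for smooth data and their selections [2], and for definable data [5, 11]. They do not apply to Hölder functions. In the opposite direction, the functions of Whitney [19] and Kaufman [12] have many critical values, but they are not homeomorphisms. The homeomorphisms of Hencl [9], Liu & Malý [14] and Faraco et al. [7] have degenerate derivatives *almost* everywhere. We know of no earlier homeomorphism that is stationary at *every* point, with or without a rate.

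Several ingredients are borrowed. Sending a packing of small cubes onto the cells of a grid is Kaufman's device, developed for Hölder maps by Wenger and Young [18]. Iterated rearrangement of cubes by diffeomorphisms is used, for instance, in [8]. Our singular function is of Salem's type [16], and the covering argument follows the usual pattern for near-critical values [20]. The new step is a rule for changing the flat coordinate. It allows us to continue the construction inside the gaps between the cubes, which Kaufman's construction collapses.

Section 2 recalls the slopes and introduces their versions of order $q$. Section 3 contains the lower bounds. In Section 4, we construct the homeomorphisms and draw the consequences for error bounds.

Throughout, $X$ is a metric space and $Y$ is a real normed space. We use the maximum norm $|\cdot|$ on $\mathbb R^m$ and write $\mathcal L^m$ for outer Lebesgue measure. A function is *$\alpha$-Hölder* if its increments are at most a constant times $d(x,u)^\alpha$ whenever $d(x,u)\le1$. The letter $c$ denotes positive constants which may change from line to line.

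## 2. Definitions

In this section, we express the lower slope through a single scalar function on $Y$.

Let $C\ne Y$ be a closed convex cone with nonempty interior, and let $C^+\subset Y^*$ be its dual cone. Put
$$m:=\operatorname{codim}\big(C\cap(-C)\big)=\dim\operatorname{span}C^+\in\{1,2,\dots,\infty\}.$$
Thus $m=1$ exactly when $C$ is a half-space, and $m=\dim Y$ when $C$ is pointed. Define
$$\kappa(v):=d(v,Y\setminus C),\qquad \mathring C:=\{v\mid\kappa(v)=1\},$$
and fix $e\in\mathring C$.

**Proposition 2.1.** (i) *$\kappa$ is 1-Lipschitz and positively homogeneous, and $\kappa(v+w)\ge\kappa(v)$ for $w\in C$;*

(ii) *$\kappa(v)\le|\lambda(v)|$ for every $\lambda\in C^+$ with $\|\lambda\|=1$;*

(iii) *$\kappa(v)=\sup\{r\ge0\mid v\in C+r\mathring C\}$, where $\sup\emptyset=0$.*

*Proof.* If $\kappa(v)>0$, it is the radius of the largest ball about $v$ contained in $C$. This gives (i) and (ii). By (i), $v\in C+r\mathring C$ implies $\kappa(v)\ge r$. Conversely, $v\in\kappa(v)\mathring C$ whenever $\kappa(v)>0$. ■

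For $f:X\to Y$ and $q>0$, we define the *descent* and the *lower slope of order $q$* by
$$D_f(x,r):=\sup_{d(u,x)\le r}\kappa(f(x)-f(u)),\qquad
{}^-|\nabla_qf|(x):=\limsup_{r\downarrow0}\frac{D_f(x,r)}{r^q}.$$
By Proposition 2.1 (iii), ${}^-|\nabla_1f|$ is the lower slope ${}^-|\nabla f|$ of [4]. We call $x$ *stationary* if ${}^-|\nabla f|(x)=0$.

The remaining notions are those of [4]. For $y\in Y$, let
$$S_y(f):=\{u\mid y-f(u)\in C\},\qquad f_y^+(u):=d(y-f(u),C).$$
Let $f_y$ equal $y$ on $S_y(f)$ and $f$ elsewhere. With $\bar y=f(\bar x)$, the *error bound modulus*, the *strict outer lower slope* and the *uniform strict lower slope* are
$$\operatorname{Er}f(\bar x):=\liminf_{x\to\bar x,\ x\notin S_{\bar y}(f)}\frac{f^+_{\bar y}(x)}{d(x,S_{\bar y}(f))},$$
$${}^-\overline{|\nabla f|}^{>}(\bar x):=\liminf_{x\to\bar x,\ f^+_{\bar y}(x)\downarrow0}{}^-|\nabla f|(x),$$
$${}^-\overline{|\nabla f|}^{\diamond}(\bar x):=\liminf_{x\to\bar x,\ f^+_{\bar y}(x)\downarrow0}\ \sup_{u\ne x}\frac{\kappa(f(x)-f_{\bar y}(u))}{d(u,x)}.$$
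The error bound property at $\bar x$ means that $\operatorname{Er}f(\bar x)>0$.

We also need a packing fact:
$$N\le(4\rho)^{-n}\ \Longrightarrow\ (0,1)^n\text{ contains $N$ disjoint closed cubes of side }\rho.\tag{1}$$
It suffices to centre the cubes in distinct cells of the grid of mesh $1/\lceil N^{1/n}\rceil\ge2\rho$.

## 3. Lower bounds for slopes

In this section, $m$ is finite except in Example 3.4. Fix a continuous linear surjection $\Pi:Y\to\mathbb R^m$ with kernel $C\cap(-C)$, and a linear right inverse $R$. Proposition 2.1 (i) gives $\kappa=\kappa\circ R\circ\Pi$.

**3.1. Hölder functions on metric spaces.** The next theorem is a Sard-type statement which uses no derivatives.

**Theorem 3.1.** *Suppose that, for each $r\in(0,1]$, the set $X_0\subset X$ can be covered by at most $Mr^{-n}$ sets of diameter at most $r$. Let $f:X\to Y$ be $\alpha$-Hölder on $X_0$, and suppose that $\bar q:=n-(m-1)\alpha>0$. Then, for almost every $w\in\mathbb R^m$, each $x\in X_0$ with $\Pi f(x)=w$ has the following properties:*

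(i) ${}^-|\nabla_{\bar q}f|(x)>0$;

(ii) *for every $\beta\in(0,1/\bar q)$ and all $y$ sufficiently close to $f(x)$,*
$$d(x,S_y(f))\le2\|y-f(x)\|^\beta.\tag{2}$$

*Proof.* Put $E(r,t):=\{x\in X_0\mid D_f(x,r)\le t\}$. Let $U\subset E(r,t)$ have diameter at most $r\le1$, and let $A:=\operatorname{cl}\Pi f(U)$. Then $\operatorname{diam}A\le cr^\alpha$, and $\kappa(R(w-w'))\le t$ for all $w,w'\in A$.

If $w-w'=\tau\Pi e$ with $\tau>0$, the last inequality says that $\tau\le t$. Fubini's theorem along the direction $\Pi e$ gives $\mathcal L^m(A)\le ctr^{\alpha(m-1)}$. Summing over a cover of $X_0$, we obtain
$$\mathcal L^m\big(\Pi f(E(r,t))\big)\le ctr^{-\bar q}.\tag{3}$$

(i) For each $\varepsilon>0$, the points of $X_0$ with zero slope of order $\bar q$ lie in the increasing union
$$\bigcup_j\bigcap_{i\ge j}E(2^{-i},\varepsilon2^{-i\bar q}).$$
By (3), the image of this union under $\Pi f$ has outer measure at most $c\varepsilon$. Let $\varepsilon\downarrow0$.

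(ii) Fix a rational $q>\bar q$. By (3), the outer measures of the sets $\Pi f(E(2^{-i},2^{-iq}))$ are summable. Hence, for almost every $w$, each $x\in X_0$ with $\Pi f(x)=w$ satisfies $D_f(x,2^{-i})>2^{-iq}$ for all large $i$.

For such $i$, there is a $u$ with $d(u,x)\le2^{-i}$ and $\kappa(f(x)-f(u))>2^{-iq}$. This $u$ belongs to $S_y(f)$ whenever $\|y-f(x)\|\le2^{-iq}$. Thus (2) holds with exponent $1/q$, and therefore with every smaller exponent. Discard the exceptional sets for all rational $q>\bar q$. ■

A Whitney-type example shows that $\bar q$ cannot be lowered.

**Example 3.2.** Let $X=\mathbb R^n$, $Y=\mathbb R^m$, $C=\mathbb R^m_+$, $0<\alpha<1$ and $1\le q<n-(m-1)\alpha$. For small $\rho$, the integers $a=\lceil2\rho^{-q}\rceil$ and $b=\lceil\rho^{-\alpha}\rceil$ satisfy $N:=ab^{m-1}\le(4\rho)^{-n}$.

Choose $N$ cubes as in (1). Match them with the boxes of the $a\times b\times\dots\times b$ subdivision of $[0,1]^m$. Let $\varphi:\mathbb R^n\to\mathbb R^m$ be smooth, compactly supported in $(0,1)^n$, and equal on each cube to the lower corner of the matching box.

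Iterating the choice of cubes gives families $\mathcal Q_j$ of cubes of side $\rho^j$ and a Cantor set $E$. Let $T_W$ be the increasing homothety of $[0,1]^n$ onto a cube $W$, and put
$$f:=\sum_{j\ge0}\ \sum_{W\in\mathcal Q_j}\operatorname{diag}(a^{-j},b^{-j},\dots,b^{-j})\,\varphi\circ T_W^{-1}.$$
The $j$th term is bounded by $c\rho^{\alpha j}$ and has Lipschitz constant at most $c\rho^{(\alpha-1)j}$. So $f$ is $\alpha$-Hölder. By construction, $f(E)=[0,1]^m$.

There is a $c_0>0$ such that, if $x\in E$ and $|u-x|\le c_0\rho^j$, then $x$ and $u$ lie in one cube of $\mathcal Q_j$. The first $j$ terms then agree at $x$ and $u$, whence $|f_1(x)-f_1(u)|\le c2^{-j}\rho^{qj}$. Thus ${}^-|\nabla_qf|=0$ on $E$.

In particular, let $m\ge2$ and $0<\alpha<1$. The stationary values of every $\alpha$-Hölder function $\mathbb R^n\to\mathbb R^m$, for the cone $\mathbb R^m_+$, form a null set if and only if $\alpha\ge(n-1)/(m-1)$. For the sufficiency, apply Theorem 3.1 on cubes, increasing $n$ so that $\bar q=1$.

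**3.2. Homeomorphisms.** Here the dimension of the domain plays no role.

**Theorem 3.3.** *Let $m<\infty$, $0<\alpha\le1$ and $q^*:=m-(m-1)\alpha$. Let $f$ be a locally $\alpha$-Hölder homeomorphism of a normed space $X$ onto $Y$. Then there is a dense set of points $x$ at which ${}^-|\nabla_{q^*}f|(x)>0$ and (2) holds near $f(x)$ for each $\beta\in(0,1/q^*)$.*

*Proof.* Let $U$ be an open ball about a point $\bar x$ on which $f$ is $\alpha$-Hölder. For small $\eta>0$, the continuous map $z\mapsto f^{-1}(f(\bar x)+Rz)$ sends $Z:=[-\eta,\eta]^m$ into $U$. Approximate it by a piecewise affine map $g:Z\to U$ so closely that
$$|\Pi f(g(z))-\Pi f(\bar x)-z|\le\eta/2\quad(z\in Z).$$
By Brouwer's theorem, $\Pi f(g(Z))$ contains $\Pi f(\bar x)+\frac12Z$, which has positive measure. Since $g$ is Lipschitz, Theorem 3.1 applies to $X_0=g(Z)$ with $n=m$. It provides the required point in $U$. ■

For $m=\infty$, even a smooth Lipschitz homeomorphism can be stationary everywhere.

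**Example 3.4.** Let $Y$ be the space of continuous $2\pi$-periodic functions, with the supremum norm and the pointwise order. Put
$$f(x)(t):=x(t)+\sin(x(t)-t).$$
This map is smooth and 2-Lipschitz. With $\phi(s)=s+\sin s$, its inverse is $f^{-1}(y)(t)=t+\phi^{-1}(y(t)-t)$, which is $1/3$-Hölder.

For every $x$, the function $x(t)-t$ decreases by $2\pi$ over a period. It therefore equals an odd multiple of $\pi$ at some $t_0$. With $\tau=u(t_0)-x(t_0)$, we get
$$\kappa(f(x)-f(u))\le|f(x)(t_0)-f(u)(t_0)|=|\tau-\sin\tau|\le\|x-u\|^3/6.$$

## 4. Homeomorphisms with zero slope

In this section, we prove that the exponent in Theorem 3.3 is optimal.

**4.1. Main construction.** A *box* is a product of nondegenerate compact intervals. For a box $B\subset\mathbb R^m$, let $T_B:[0,1]^m\to B$ be the affine bijection with positive diagonal linear part. We use a standard form of the disc theorem (cf. [15]).

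**Lemma 4.1.** *Let $m\ge2$. Let $A_1,\dots,A_N$ and $A_1',\dots,A_N'$ be two families of pairwise disjoint boxes in $(0,1)^m$. There is a diffeomorphism $\Psi$ of $[0,1]^m$, equal to the identity near the boundary, such that $\Psi\circ T_{A_l}=T_{A_l'}$ for all $l$.*

*Proof.* All vector fields below are smooth and compactly supported in $(0,1)^m$. Since $m\ge2$, the centres of the $A_l$ can be moved to those of the $A'_l$ along smooth paths which never collide. Take a time-dependent field equal to the velocity of each moving point near that point. Its time-one map $\Theta$ is a translation on a cube of side $\eta$ about each initial centre. We may take $\eta$ smaller than all sides of all the boxes.

If $A_l$ has centre $a_l$ and sides $\ell_1,\dots,\ell_m$, prescribe on $A_l$ the field $z\mapsto-\operatorname{diag}(\log(\ell_k/\eta))(z-a_l)$. The time-one map $\Theta_1$ of an extension of these fields takes each $A_l$ diagonally onto the concentric cube of side $\eta$. Define $\Theta_2$ in the same way for the $A_l'$. Then $\Psi=\Theta_2^{-1}\circ\Theta\circ\Theta_1$ has the required properties. ■

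**Theorem 4.2.** *Let $2\le m<\infty$, $0<\alpha<1$ and $1\le q<m-(m-1)\alpha$. There is a homeomorphism $F$ of $\mathbb R^m$ such that*

(i) *$F$ maps each unit cube of the integer lattice onto itself;*

(ii) *$F$ is $\alpha$-Hölder, and $F^{-1}$ is Hölder with some positive exponent;*

(iii) *$\min_k|F_k(x)-F_k(u)|\le c|x-u|^q$ for all $x,u\in\mathbb R^m$.*

The idea is to send small cubes to boxes which are short in one marked coordinate. The inequality on $q$ leaves enough volume for this, but the cubes must be packed with gaps. On each gap we make some coordinate extremely flat. We then subdivide the gap until its distortion is negligible, and restart there with the flat coordinate marked.

*Proof.* **Step 1. Constants.** For a large integer $\sigma$, the integers $s=\lfloor q\sigma\rfloor+1$ and $t=\lfloor\alpha\sigma\rfloor+1$ satisfy
$$s+(m-1)t\le m\sigma-1,\qquad s\ge t,\qquad s>\sigma.$$
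Take an odd integer $K\ge4^m$, and define $\theta\in(0,1)$ by $K^\theta=(K-1)/2$. For large $K$, we have $\theta>\alpha$, $\theta s\ge q\sigma$ and $\theta t\ge\alpha\sigma$. Fix such a $K$, and put $\rho:=K^{-\sigma}$ and $a:=\alpha/\theta<1$. Then
$$K^{-\theta s}\le\rho^q,\qquad K^{-t}\le\rho^a.\tag{4}$$

An *interval of level $j$* is an interval $[lK^{-j},(l+1)K^{-j}]$ with $l\in\mathbb Z$. For $j\ge1$, we call it *even* or *odd* according to the parity of its last digit $l\bmod K\in\{0,\dots,K-1\}$. Since $K$ is odd, distinct odd intervals of level $j$ are disjoint, and none of them meets $K^{-j+1}\mathbb Z$.

For $i\in\{1,\dots,m\}$, divide $[0,1]^m$ into boxes whose $i$th side has level $s$ and whose other sides have level $t$. The boxes with all sides odd are disjoint and lie in $(0,1)^m$. Their number is at most $K^{m\sigma-1}\le(4\rho)^{-m}$. By (1) and Lemma 4.1, there is a diffeomorphism $\Psi_i$ of $[0,1]^m$, fixing the boundary pointwise, which maps each of these boxes diagonally onto a cube of side $\rho$.

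Let $L\ge1$ be a common Lipschitz constant of all $\Psi_i$ and $\Psi_i^{-1}$. Because $a<1$, we can choose an integer $J\ge1$ such that
$$LK^{-J}\le\tfrac12,\qquad K^{-J}\le\rho_1^a,\qquad\text{where }\rho_1:=K^{-s-J}/L\le\rho.\tag{5}$$
Finally, choose $Q\ge1$ such that
$$K^{-Q}\le\rho_1^q,\qquad aQ\ge q.\tag{6}$$

**Step 2. A singular function.** We define a measure $\mu$ on $\mathbb R$. Intervals of level 0 have mass 1. When an interval $I$ of level $j-1$ is divided, each even part receives mass $K^{-Qj}$, and the odd parts share the rest equally.

Since $Q\ge1$, induction shows that each part $I'$ satisfies
$$K^{-Qj}\le\mu(I')\le K^{-\theta}\mu(I).\tag{7}$$
Let $h$ be the distribution function of $\mu$ with $h(0)=0$. By (7), it is a $\theta$-Hölder homeomorphism of $\mathbb R$ with a $1/Q$-Hölder inverse. It fixes the integers.

If $b\in K^{-j}\mathbb Z$ with $j\ge0$, then the intervals of any level $j'>j$ with endpoint $b$ are even. Choosing $j'$ with $K^{-j'-1}<|z-b|\le K^{-j'}$, we obtain
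$$|h(z)-h(b)|\le K^Q|z-b|^Q\quad\text{whenever }|z-b|\le K^{-j-1}.\tag{8}$$

**Step 3. Cells.** We define generations of boxes, called *cells*. Each cell $B$ has a *mark* $i(B)\in\{1,\dots,m\}$ and a *size* $r(B)>0$. Its $k$th side is denoted by $I_k(B)$, and the length of this side by $\ell_k(B)$.

The cells of generation 0 are the unit lattice cubes, with mark 1 and size 1. Given a cell $B$, cut its marked side into $K^s$ equal parts and each other side into $K^t$ equal parts. Treat each resulting box as follows.

- If all its sides are odd, it is a *child of the first kind*. It has mark $i(B)$ and size $\rho\,r(B)$.
- Otherwise, let $k$ be the first index for which its $k$th side is even. Cut every side of the box into $K^J$ equal parts. The resulting boxes are *children of the second kind*. They have mark $k$ and size $\rho_1r(B)$.

For a cell of generation $n$, we have $\rho_1^n\le r(B)\le\rho^n$, and its sides have levels between $n$ and $(s+J)n$. Moreover,
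$$\ell_k(B)\le r(B)^a\quad(k=1,\dots,m),\qquad \mu\big(I_{i(B)}(B)\big)\le r(B)^q.\tag{9}$$

Indeed, (9) holds in generation 0. The first inequality passes to the children by (4) and (5). The second passes to children of the first kind by (7) and (4). For a child of the second kind in generation $n$, the marked side lies in an even interval of level at least $n$. By (6), its mass is at most $K^{-Qn}\le\rho_1^{qn}$, which proves the second inequality in this case too.

**Step 4. A change of variables.** Let $\Gamma_0$ be the identity. On each cell $B$ of generation $n$, put
$$\Gamma_{n+1}:=\Gamma_n\circ T_B\circ\Psi_{i(B)}\circ T_B^{-1}.$$
The $\Psi_i$ fix the boundary of the cube, so every $\Gamma_n$ is a homeomorphism of $\mathbb R^m$. It commutes with integer translations. If $B$ has generation $n$, then all $\Gamma_{n'}$ with $n'\ge n$ agree on $\partial B$ and map $B$ onto the same set $B^*$.

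Put $\gamma_B:=\Gamma_n\circ T_B:[0,1]^m\to B^*$. For a child $B'$ of $B$,
$$\gamma_{B'}=\gamma_B\circ\big(\Psi_{i(B)}\circ T_B^{-1}\circ T_{B'}\big).$$
For a child of the first kind, the map in parentheses is a homothety of ratio $\rho$. For a child of the second kind, it multiplies distances by factors between $\rho_1$ and $LK^{-J}\le1/2$. Hence
$$r(B)|z-z'|\le|\gamma_B(z)-\gamma_B(z')|\le2^{-n}|z-z'|.\tag{10}$$

Thus $\operatorname{diam}B^*\le2^{-n}$, while $\operatorname{diam}B\le K^{-n}$. Consequently $\Gamma_n$ and $\Gamma_n^{-1}$ converge uniformly to mutually inverse homeomorphisms $\Gamma$ and $\Phi$, and $\Phi(B^*)=B$ for every cell.

Two points at distance at most $K^{-(s+J)n}$ lie in intersecting cells of generation $n$. Their images under $\Gamma$ are therefore within $2^{1-n}$ of each other. So $\Gamma$ is Hölder.

We now define
$$F:=(h\circ\Phi_1,\dots,h\circ\Phi_m).$$
This homeomorphism satisfies (i), and its inverse is Hölder.

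**Step 5. Oscillation along a segment.** Let $0<\delta:=|x-u|<1$. Denote by $\mathcal S$ the family of cells whose size is at most $\delta$ and whose parent has size greater than $\delta$. These cells tile $\mathbb R^m$ in a locally finite way, and their sizes exceed $\rho_1\delta$.

Define $\widetilde\Phi:=T_B\circ\gamma_B^{-1}$ on $B^*$, for $B\in\mathcal S$. This map agrees with $\Phi$ on $\Gamma(\partial B)$, so it is well defined and continuous. On $B^*$, we have $|\widetilde\Phi_k-\Phi_k|\le\ell_k(B)$. By (10), $\widetilde\Phi_k$ is Lipschitz on $B^*$ with constant $\ell_k(B)/(\rho_1\delta)$.

Let $\mathcal F\subset\mathcal S$ be any finite family whose sets $B^*$ cover the segment $[x,u]$. If a segment is covered by finitely many closed sets, and a function is Lipschitz on each of them, then it is Lipschitz on the segment with the largest of these constants. With $c_1:=2+1/\rho_1$, this and (9) give
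$$\operatorname*{osc}_{[x,u]}\Phi_k\le c_1\max_{B\in\mathcal F}\ell_k(B)\le c_1\delta^a.\tag{11}$$
Since $h$ is $\theta$-Hölder and $a\theta=\alpha$, assertion (ii) follows.

**Step 6. The flat coordinate.** Fix an integer $n_0$ with $c_1K^{-n_0}\le K^{-s-J-1}$. By (i), $|F(x)-F(u)|\le|x-u|+2$. It therefore suffices to prove (iii) for $0<\delta<\rho_1^{n_0}$.

Suppose first that $[x,u]\subset B^*$ for some cell $B$. Take such a cell of the largest possible generation.

If $\delta\ge\rho_1^{n_0}r(B)$, we use the marked coordinate $i=i(B)$. By (9),
$$|F_i(x)-F_i(u)|\le\mu(I_i(B))\le\rho_1^{-n_0q}\delta^q.$$

Now let $\delta<\rho_1^{n_0}r(B)$. The connected set $\Phi([x,u])\subset B$ lies in no child of $B$, so it meets the boundary of a child. Hence there are an index $k$ and a number
$$b\in\Phi_k([x,u])\cap K^{-j}\mathbb Z,\qquad\text{where }K^{-j}=K^{-s-J}\ell_k(B).$$
In (11), take for $\mathcal F$ the descendants of $B$ which belong to $\mathcal S$. They lie at least $n_0$ generations below $B$, so their $k$th sides have length at most $K^{-n_0}\ell_k(B)$. Thus $\operatorname{osc}_{[x,u]}\Phi_k\le K^{-j-1}$.

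We may therefore apply (8) to $z=\Phi_k(x)$ and to $z=\Phi_k(u)$. Together with (11) and (6), this gives
$$|F_k(x)-F_k(u)|\le2K^Q(c_1\delta^a)^Q\le c\delta^q.\tag{12}$$

It remains to consider a segment contained in no $B^*$. Then $\Phi([x,u])$ lies in no unit lattice cube, so $\Phi_k([x,u])$ contains an integer $b$ for some $k$. All cells of $\mathcal S$ have generation at least $n_0$. By (11), $\operatorname{osc}_{[x,u]}\Phi_k\le K^{-1}$. Hence (8), with $j=0$, again gives (12). ■

**4.2. Error bound criteria.** The construction transfers to every ordering cone other than a half-space.

**Corollary 4.3.** *Let $2\le m\le\infty$, $0<\alpha<1$ and $1\le q<1+(m-1)(1-\alpha)$. For each $\varepsilon>0$, there is an $\alpha$-Hölder homeomorphism $f$ of $Y$, with Hölder inverse, such that $\|f(x)-x\|\le\varepsilon$ and*
$$\kappa(f(x)-f(u))\le c\|x-u\|^q\quad\text{for all }x,u\in Y.\tag{13}$$

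*Proof.* Choose a finite $m'\le m$ with $q<m'-(m'-1)\alpha$. Take linearly independent unit functionals $\lambda_1,\dots,\lambda_{m'}\in C^+$. Let $\Lambda:=(\lambda_1,\dots,\lambda_{m'})$, and let $R$ be a linear right inverse of $\Lambda$.

Take $F$ from Theorem 4.2 in dimension $m'$. Put $G(z):=\eta F(z/\eta)$ with $0<\eta\le\varepsilon/\|R\|$, and define
$$f(x):=x+R\big(G(\Lambda x)-\Lambda x\big).$$
Then $\|f(x)-x\|\le\varepsilon$ and $\Lambda\circ f=G\circ\Lambda$. The inverse of $f$ is given by the same formula with $G^{-1}$ in place of $G$. The Hölder estimates follow from Theorem 4.2 (ii). Inequality (13) follows from Theorem 4.2 (iii) and Proposition 2.1 (ii). ■

**Proposition 4.4.** *Let $f$ be a homeomorphism of $Y$ satisfying (13) with $q>1$. Let $\bar x\in Y$ be arbitrary and $\bar y=f(\bar x)$. Then*
$${}^-|\nabla f|(\bar x)={}^-\overline{|\nabla f|}^{>}(\bar x)={}^-\overline{|\nabla f|}^{\diamond}(\bar x)=\operatorname{Er}f(\bar x)=0.$$
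*Moreover, for any $\beta>1/q$ and $\gamma>0$, neither of the following estimates holds:*
$$d(x,S_{\bar y}(f))\le\gamma f^+_{\bar y}(x)^\beta\quad\text{for all $x$ near }\bar x,\tag{14}$$
$$d(\bar x,S_y(f))\le\gamma\|y-\bar y\|^\beta\quad\text{for all $y$ near }\bar y.\tag{15}$$

*Proof.* By (13), the lower slope is identically zero. For $t>0$, put $x_t:=f^{-1}(\bar y+te)$. Then $x_t\to\bar x$ as $t\downarrow0$, and $0<f^+_{\bar y}(x_t)\le t\|e\|$. So the strict outer lower slope is zero.

If $u\in S_{\bar y}(f)$, then $\kappa(f(x_t)-f(u))\ge t$. Hence $d(x_t,S_{\bar y}(f))\ge(t/c)^{1/q}$ by (13). This disproves (14) and gives $\operatorname{Er}f(\bar x)=0$. In the same way, $d(\bar x,S_{\bar y-te}(f))\ge(t/c)^{1/q}$, which disproves (15).

Finally, for every $u$ we have $f_{\bar y}(u)-f(u)\in C$ and $\kappa(\bar y-f_{\bar y}(u))=0$. By Proposition 2.1 (i), for $u\ne x_t$,
$$\frac{\kappa(f(x_t)-f_{\bar y}(u))}{\|u-x_t\|}\le\min\Big\{c\|u-x_t\|^{q-1},\frac{t\|e\|}{\|u-x_t\|}\Big\}\le c^{1/q}(t\|e\|)^{1-1/q}.$$
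Thus the uniform strict lower slope is zero. ■

The next theorem puts the two sides together.

**Theorem 4.5.** *Let $m<\infty$, $0<\alpha\le1$ and $q\ge1$. The following conditions are equivalent:*

(i) *$q\ge m-(m-1)\alpha$;*

(ii) *every $\alpha$-Hölder homeomorphism $f$ of $Y$ satisfies ${}^-|\nabla_qf|>0$ on a dense set;*

(iii) *every $\alpha$-Hölder homeomorphism $f$ of $Y$ satisfies ${}^-|\nabla_qf|>0$ at some point.*

*In particular, an everywhere stationary $\alpha$-Hölder homeomorphism of $Y$ exists if and only if $\alpha<1$ and $C$ is not a half-space.*

*Proof.* A positive slope of one order gives a positive slope of every larger order. Hence Theorem 3.3 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is immediate.

If (i) fails, then $m\ge2$ and $\alpha<1$. Apply Corollary 4.3 with an exponent strictly between $q$ and $m-(m-1)\alpha$. The resulting homeomorphism has ${}^-|\nabla_qf|\equiv0$, so (iii) fails. The last assertion is the case $q=1$. ■

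Theorem 3.3 and Proposition 4.4 also show that $1/(m-(m-1)\alpha)$ is the critical exponent in (15) for $\alpha$-Hölder homeomorphisms when $m<\infty$. Every smaller positive exponent works on a dense set of points. If $m\ge2$ and $\alpha<1$, any given larger exponent can fail at all points. For (14), we have proved only the negative statement and do not claim that its exponent is optimal.

## 5. Conclusion

For any ordering cone with nonempty interior other than a half-space, being a bi-Hölder homeomorphism close to the identity does not guarantee a single point where the lower slope criteria of [4] apply. Nor does it guarantee an error bound at a single point relative to its own level. When $m$ is finite, the order of descent that topology and $\alpha$-Hölder continuity do guarantee is exactly $m-(m-1)\alpha$. It equals 1, as in the scalar theory, only for half-spaces and for Lipschitz maps.
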